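# A two-step inertial algorithm with an optimal, curvature-free rate for monotone equilibrium problems on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Abass, Adamu and Aphane gave a convergence theorem, without a rate, for a two-step inertial subgradient extragradient method with summable inertial parameters on Hadamard manifolds. We change the inertial step and keep their self-adaptive step size and their assumptions on the problem. The new method converges for pseudomonotone Lipschitz-type bifunctions, with no summability condition on the inertia. If the bifunction is monotone, an explicit choice of inertial parameters makes the residual $o(1/n)$ at the iterations $n=2^j$. With a sufficiently small constant step size, the residual at these iterations is at most $C\,d(t_1,\Omega)/n$, where $t_1$ is the starting point and $\Omega$ the solution set. The constant depends on neither curvature nor dimension, and the bound holds in every Hadamard space. Its order is optimal for deterministic methods, whereas the worst-case order of the original method is no better than $n^{-1/2}$. For Lipschitz monotone vector fields on Hadamard manifolds with curvature bounded below, we obtain an explicit method of complexity $O(1/\varepsilon)$ whose leading term depends only logarithmically on the curvature bound.

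## 1. INTRODUCTION

Hadamard manifolds retain enough convexity for many algorithms of nonlinear analysis to converge. It is harder to retain their speed. Accelerated methods usually rest on identities for the squared Euclidean norm, and negative curvature destroys those identities.

Let $K$ be a nonempty closed convex subset of a Hadamard manifold $P$, and let $h:P\times P\to\mathbb R$ vanish on the diagonal. The equilibrium problem (EP) [4] asks for $x\in K$ such that
$$h(x,y)\ge0\qquad\forall\,y\in K.\tag{1.1}$$
Its solution set is denoted by $\Omega$.

The extragradient method is due to Korpelevich [17]. Censor, Gibali and Reich [7] replaced its second feasible set by a half-space. On Hadamard manifolds, Cruz Neto, Santos and Soares [10] applied the extragradient method to (1.1). Fan, Tan and Li [13] used self-adaptive step sizes and obtained a linear rate under strong pseudomonotonicity. Després and Pischke [11] recently studied rates of an inertial proximal method under strong quasiconvexity.

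Abass, Adamu and Aphane [1] start each subgradient extragradient step from the point $v_k$ given by
$$u_k=\exp_{t_k}(-\theta_k\exp_{t_k}^{-1}t_{k-1}),\qquad v_k=\exp_{u_k}(-\beta_k\exp_{u_k}^{-1}t_{k-1}).\tag{1.2}$$
Their main result [1, Theorem 3.9] concerns pseudomonotone Lipschitz-type bifunctions and assumes $\sum\theta_k<\infty$ and $\sum\beta_k<\infty$. It asserts that $\{t_k\}$ converges to a solution and that
$$d(t_{k+1},q)\le M\prod_{j\le k}\bigl(1+2(\theta_j+\beta_j(1+\theta_j))\bigr),\qquad q\in\Omega.\tag{1.3}$$
Their stopping test is based on $d(v_k,w_k)$, where $w_k$ solves the first subproblem. We call this quantity the *residual*.

The purpose of inertia is to speed up convergence. For Lipschitz monotone operators on linear spaces, the best possible order of the residual is $1/n$. Diakonikolas [12] reached it up to a logarithm and Yoon and Ryu [22] removed the logarithm. Boţ, Csetnek and Nguyen [5] obtained $o(1/n)$ together with convergence of the iterates.

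On manifolds, Hu et al. [16] proved a last-iterate residual bound of order $n^{-1/2}$ with curvature-dependent constants. Bounds of order $1/n$, in some cases up to logarithms, are known for the duality gap of Riemannian saddle problems [16, 20, 24], but that gap does not control the residual to the same order. Halpern's iteration has residual $O(1/n)$ in Hadamard spaces (see [14]). Applying it to the resolvent of (1.1), however, means solving an equilibrium problem at every step.

Our contributions are as follows.

(i) We replace (1.2) by two coupled geodesic interpolations. Under the assumptions of [1] on the problem, the method converges for arbitrary parameters $\theta_k\in[0,1/7]$, and no product as in (1.3) appears in the distance bound.

(ii) If $h$ is monotone, even just near the limit, a fixed choice of $\{\theta_k\}$ gives the residual $o(1/n)$ along $n=2^j$. No constant of the problem needs to be known.

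(iii) If $h$ is monotone and the step size is a small enough constant, the best residual among the first $n$ is at most $C\,d(t_1,\Omega)/n$. Here $C$ is the same in all Hadamard spaces. This order is optimal for deterministic methods, and the method of [1] does not attain it.

(iv) Let $F$ be an $L$-Lipschitz monotone vector field with a zero within distance $R$ of the starting point, and let the curvature lie in $[-\kappa^2,0]$. Given $L,R,\kappa$, an explicit variant finds $v$ with $\|F(v)\|\le\varepsilon$ in $O\bigl((1+LR/\varepsilon+\kappa^2R^2)\log(2+\kappa R)\bigr)$ evaluations of $F$.

To our knowledge, (ii)–(iv) are new on Hadamard manifolds. Two ideas come from the linear theory. Coefficients inversely proportional to the remaining time occur in the dual anchoring methods of Yoon, Kim, Suh and Ryu [21]. Increasing a regularization while moving its centre is the recursive regularization of Allen-Zhu [2], developed further in [8, 18]. Our proof tracks a moving resolvent by metric inequalities alone, and shows that the errors of the extragradient steps cost only a constant factor.

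## 2. PRELIMINARIES

A *Hadamard manifold* is a finite-dimensional, complete, simply connected Riemannian manifold of nonpositive sectional curvature. We write
$$[x,y]_\theta=\exp_x(\theta\exp_x^{-1}y),\qquad\theta\in[0,1].$$
Most of our arguments apply to any *Hadamard space*, that is, any complete CAT(0) space. There $[x,y]_\theta$ is the point of the geodesic from $x$ to $y$ at distance $\theta d(x,y)$ from $x$. Hadamard manifolds, Hilbert spaces and their nonempty closed convex subsets are examples. Unless stated otherwise, $P$ is a Hadamard space.

**Definition 2.1.** The bifunction $h$ is

(i) *monotone* on $Q$ if $h(x,y)+h(y,x)\le0$ for all $x,y\in Q$;

(ii) *pseudomonotone* on $Q$ if $h(x,y)\ge0$ implies $h(y,x)\le0$ for all $x,y\in Q$;

(iii) of *Lipschitz type* with constant $L>0$ if, for all $x,y,z\in P$,
$$h(x,z)-h(x,y)-h(y,z)\le\tfrac L2\bigl(d^2(x,y)+d^2(y,z)\bigr).$$

The next two propositions are standard; see [3, Chapters 1 and 2].

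**Proposition 2.1.** *For all $x,x',y,z,z'\in P$ and $\theta\in[0,1]$,*
$$d^2([x,y]_\theta,z)\le(1-\theta)d^2(x,z)+\theta d^2(y,z)-\theta(1-\theta)d^2(x,y),\tag{2.1}$$
$$d([x,y]_\theta,[x,z]_\theta)\le\theta\,d(y,z),\tag{2.2}$$
$$d^2(x,z')+d^2(x',z)\le d^2(x,z)+d^2(x',z')+2d(x,x')d(z,z').\tag{2.3}$$
*Moreover, a family of bounded closed convex sets with the finite intersection property has a common point.*

**Proposition 2.2.** *Let $Q\subset P$ be nonempty, closed and convex, let $f:Q\to\mathbb R$ be convex and lower semicontinuous, and let $v\in P$. Then $f+\frac12d^2(v,\cdot)$ has a unique minimizer $w$ on $Q$, and*
$$2\bigl(f(w)-f(y)\bigr)\le d^2(v,y)-d^2(v,w)-d^2(w,y)\qquad\forall\,y\in Q.\tag{2.4}$$

Resolvents of bifunctions are well known [4, 9]. They enter only our analysis, and we prove the facts we need.

**Lemma 2.1.** *Let $Q$ be nonempty, closed and convex. Suppose that, on $Q$, the bifunction $h$ is monotone, vanishes on the diagonal, is upper semicontinuous in the first variable, and is convex and lower semicontinuous in the second. For $u\in P$ and $\sigma>0$ there is a unique $z=J_\sigma u\in Q$ such that*
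$$2\sigma h(z,y)\ge d^2(u,z)+d^2(z,y)-d^2(u,y)\qquad\forall\,y\in Q.\tag{2.5}$$
*Furthermore:*

(a) *$J_\sigma$ is nonexpansive;*

(b) *$J_{(1-\theta)\sigma}[u,z]_\theta=z$ for $\theta\in[0,1)$;*

(c) *$d(J_{r\sigma}u,z)\le|r-1|\,d(u,z)$ for $r>0$.*

*Proof.* The bifunction $g(x,y)=2\sigma h(x,y)+d^2(u,y)-d^2(u,x)$ is monotone on $Q$. The sets $C_x=\{y\in Q:g(x,y)\le0\}$, $x\in Q$, are closed and convex, and they are bounded by (2.4).

Let $x_1,\dots,x_N\in Q$. By Proposition 2.2, $\max_i g(x_i,\cdot)$ attains its minimum $\varepsilon$ on $Q$. The convex set
$$\{b\in\mathbb R^N:\text{some }y\in Q\text{ satisfies }g(x_i,y)\le b_i\text{ for all }i\}$$
is disjoint from $(-\infty,\varepsilon)^N$. Separation gives a probability vector $\pi$ with $\sum_i\pi_ig(x_i,y)\ge\varepsilon$ for all $y\in Q$. Hence $\varepsilon\le\sum_{i,j}\pi_i\pi_jg(x_i,x_j)\le0$. Thus the sets $C_x$ have the finite intersection property, and so they have a common point $z$.

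For $y\in Q$ and $x_s=[z,y]_s$, $0<s\le1$, convexity gives $0=g(x_s,x_s)\le s\,g(x_s,y)$. Letting $s\to0$ in $g(x_s,y)\ge0$, we obtain $g(z,y)\ge0$. So $z$ minimizes $\sigma h(z,\cdot)+\frac12d^2(u,\cdot)$ on $Q$, and (2.4) gives (2.5).

If $(u,z)$ and $(u',z')$ both satisfy (2.5), then monotonicity and (2.3) yield $d^2(z,z')\le d(u,u')d(z,z')$. This proves uniqueness and (a).

For (b), put $u^*=[u,z]_\theta$ and $p=d(u,z)$. We have
$$d^2(u,y)\le\bigl(\theta p+d(u^*,y)\bigr)^2\le\theta p^2+\frac{d^2(u^*,y)}{1-\theta}.$$
Therefore
$$2(1-\theta)\sigma h(z,y)\ge(1-\theta)\bigl(p^2-d^2(u,y)\bigr)\ge d^2(u^*,z)-d^2(u^*,y).$$
Thus $z$ minimizes $(1-\theta)\sigma h(z,\cdot)+\frac12d^2(u^*,\cdot)$, and (2.4) gives (b).

For $r\le1$, (c) follows from (a) and (b) with $\theta=1-r$. For $r>1$, put $D=d(J_{r\sigma}u,z)$. Exchanging the two parameters gives $D\le(1-1/r)(p+D)$, that is, $D\le(r-1)p$. ∎

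## 3. MAIN RESULT

We work under the following assumptions, which hold in the setting of [1].

**Assumption 3.1.**

(A1) $h$ is pseudomonotone on $K$, and $h(x,x)=0$ for all $x\in P$.

(A2) $h(\cdot,y)$ is upper semicontinuous for each $y$.

(A3) $h(x,\cdot)$ is convex and lower semicontinuous for each $x$.

(A4) $h$ is of Lipschitz type with some constant $L$.

**Assumption 3.2.**

(L1) $\Omega\ne\emptyset$.

(L2) $\tau_k\ge0$ and $\tau:=\sum_k\tau_k<\infty$.

**Algorithm 3.3.** Subgradient extragradient method with coupled inertial steps.

**Initialization:** Choose $\rho_1>0$, $\delta\in(0,1)$, $\lambda\in(0,1]$, $\{\theta_k\}\subset[0,1/7]$ and $t_1=u_1\in P$.

**Step 1:** Compute
$$v_k=[t_k,u_k]_{7\theta_k},\qquad u_{k+1}=[u_k,t_k]_{\theta_k},\tag{3.1}$$
$$w_k=\operatorname*{argmin}_{y\in K}\Bigl\{\rho_kh(v_k,y)+\tfrac12d^2(v_k,y)\Bigr\}.\tag{3.2}$$

**Step 2:** Choose a closed convex set $T_k\supset K$ on which $w_k$ still minimizes the function in (3.2), and compute
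$$t_{k+1}=\operatorname*{argmin}_{y\in T_k}\Bigl\{\lambda\rho_kh(w_k,y)+\tfrac12d^2(v_k,y)\Bigr\}.\tag{3.3}$$
With $\Delta_k=h(v_k,t_{k+1})-h(v_k,w_k)-h(w_k,t_{k+1})$, set
$$\rho_{k+1}=\begin{cases}\min\Bigl\{\rho_k+\tau_k,\ \dfrac{\delta\,[d^2(v_k,w_k)+d^2(w_k,t_{k+1})]}{2\Delta_k}\Bigr\},&\Delta_k>0,\\[2mm]\rho_k+\tau_k,&\text{otherwise.}\end{cases}\tag{3.4}$$

**Update:** Increase $k$ by one and go to Step 1.

The choice $T_k=K$ is always allowed. On a manifold, let $\xi_k\in\partial_2h(v_k,w_k)$ be a subgradient satisfying the optimality condition of (3.2). The half-space
$$\{y:\langle\exp_{w_k}^{-1}v_k-\rho_k\xi_k,\exp_{w_k}^{-1}y\rangle\le0\}$$
used in [1] is then allowed whenever it is convex, for example in constant curvature.

Throughout, we write
$$a_k=d(v_k,w_k),\qquad\mu=\lambda(1-\sqrt\delta),\qquad m=\frac{200}{\mu},\qquad\iota_k=\Bigl|\frac{\rho_{k+1}}{\rho_k}-1\Bigr|,$$
$$R_k(q)=\max\{d(t_k,q),d(u_k,q)\},\qquad R_k=\inf_{q\in\Omega}R_k(q).$$
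The parameters that give acceleration are
$$\theta_k=\frac1{m+2^j-k}\qquad\text{for }2^{j-1}<k\le2^j,\quad j=0,1,2,\dots\tag{3.5}$$

**Lemma 3.1.** *We have $\min\{\rho_1,\delta/L\}\le\rho_k\le\rho_1+\tau$. There is an index $k_0$ such that*
$$\rho_{k+1}\ge\sqrt\delta\,\rho_k\quad(k\ge k_0),\qquad\sum_{k\ge k_0}\iota_k\le1.$$
*If $\tau=0$ and $\rho_1\le\delta/L$, then $\rho_k$ is constant and we may take $k_0=1$.*

*Proof.* By (A4), the quotient in (3.4) is at least $\delta/L$. This gives the bounds and the last assertion. The increases of the positive sequence $\{\rho_k\}$ sum to at most $\tau$, so it has bounded variation. Hence $\sum\iota_k<\infty$, and $k_0$ exists. ∎

**Lemma 3.2.** *For $k\ge k_0$ and $y\in K$,*
$$d^2(t_{k+1},y)\le d^2(v_k,y)-\mu a_k^2+2\lambda\rho_kh(w_k,y),\tag{3.6}$$
$$h(w_k,y)\ge-\frac{2a_k}{\lambda\rho_k}\bigl(a_k+d(w_k,y)\bigr).\tag{3.7}$$

*Proof.* Put $b=d(w_k,t_{k+1})$ and $f=d(v_k,t_{k+1})$. Apply (2.4) on $T_k$ to both subproblems, and use (3.4) with Lemma 3.1. This gives
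$$2\rho_k\bigl(h(v_k,w_k)-h(v_k,t_{k+1})\bigr)\le f^2-a_k^2-b^2,$$
$$2\lambda\rho_k\bigl(h(w_k,t_{k+1})-h(w_k,y)\bigr)\le d^2(v_k,y)-f^2-d^2(t_{k+1},y),$$
$$2\rho_k\Delta_k\le\sqrt\delta\,(a_k^2+b^2).$$
Multiply the first and third inequalities by $\lambda$ and add all three. Since $\lambda\le1$, we obtain (3.6).

Taking $y=w_k$ in (3.6) shows that $b\le a_k$. Thus $d^2(v_k,y)-d^2(t_{k+1},y)\le4a_k(a_k+d(w_k,y))$, and (3.7) follows from (3.6). ∎

By (3.7), a rate for $a_k$ gives the same rate for the violation of (1.1) by $w_k$, uniformly for $y$ in bounded sets. The next lemma is the main estimate.

**Lemma 3.3.** *Let $h$ be monotone on a closed convex set $Q\subset K$, and let $q\in Q\cap\Omega$. Let $k_0\le l\le n$, and suppose that*
$$w_k\in Q,\qquad\theta_k=\frac1{m+n-k}\qquad(l\le k\le n).$$
*Put $\sigma_k=\lambda\rho_k/(7\theta_k)$ and $z_k=J_{\sigma_k}u_k$, with the resolvent taken on $Q$. Then, with $A=6\exp(13)$,*
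$$\frac{\sqrt\mu}2\,a_n\le\max\{d(t_n,z_n),d(u_n,z_n)\}\le\frac{A\,m\,R_l(q)}{n-l+1}.\tag{3.8}$$

*Proof.* Put $p_k=d(u_k,z_k)$, $e_k=d(t_k,z_k)$, $X_k=\theta_kp_k$ and $Y_k=\theta_ke_k$. Since $h(z_k,q)\le-h(q,z_k)\le0$, inequality (2.5) gives
$$p_k^2+d^2(z_k,q)\le d^2(u_k,q).\tag{3.9}$$
In particular,
$$\max\{X_l,Y_l\}\le\frac{2R_l(q)}{n-l+1}.\tag{3.10}$$
We show that $\max\{X_k,Y_k\}$ grows by at most an absolute factor between $l$ and $n$.

*The extragradient step.* Fix $k\in[l,n]$ and omit this index. Put $\beta=7\theta=\lambda\rho/\sigma$ and $D=d(t,u)\le e+p$. Since $\theta\le1/m=\mu/200$, we have $\beta\le\mu/2$. Monotonicity and (2.5) give
$$2\lambda\rho\,h(w,z)\le-2\beta\sigma h(z,w)\le\beta\bigl(d^2(u,w)-p^2\bigr).$$
By (2.1) and the triangle inequality,
$$d^2(v,z)\le(1-\beta)e^2+\beta p^2-\beta(1-\beta)D^2,$$
$$d^2(u,w)\le\bigl((1-\beta)D+a\bigr)^2\le(1-\beta)D^2+2Da+a^2.$$
Insert these three estimates in (3.6) with $y=z$. The terms in $p^2$ and $D^2$ cancel, leaving
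$$d^2(t_{k+1},z)\le(1-\beta)e^2+2\beta Da-\frac\mu2a^2.\tag{3.11}$$
The last two terms sum to at most
$$\frac{2\beta^2D^2}\mu\le0.98\,m\theta^2(e^2+p^2).$$
Since $m\theta\le1$, it follows that
$$d^2(t_{k+1},z)\le(1-6\theta)e^2+0.98\,m\theta^2p^2.\tag{3.12}$$
The right side of (3.11) is nonnegative, so
$$a\le\sqrt{2/\mu}\;e+\frac{4\beta D}{\mu}\le\frac2{\sqrt\mu}\max\{e,p\}.$$
For $k=n$ this is the first inequality in (3.8).

*The motion of the resolvent.* Now let $k<n$. Then
$$\theta_{k+1}=\frac\theta{1-\theta},\qquad\sigma_{k+1}=\frac{\rho_{k+1}}{\rho_k}(1-\theta)\sigma.$$
Put $u^*=[u,z]_\theta$ and $z'=J_{(1-\theta)\sigma}u_{k+1}$. By (2.2), $d(u_{k+1},u^*)\le\theta e$. Lemma 2.1(a),(b) therefore gives
$$d(z',z)\le\theta e,\qquad d(u_{k+1},z')\le(1-\theta)p+2\theta e.$$
Using (3.12), we also get
$$d^2(t_{k+1},z')\le\frac{d^2(t_{k+1},z)}{1-\theta}+\theta e^2\le\frac{(1-5\theta)e^2+0.98\,m\theta^2p^2}{1-\theta}.$$
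Set $X'=\theta_{k+1}d(u_{k+1},z')$ and $Y'=\theta_{k+1}d(t_{k+1},z')$. Since $1-5\theta\le(1-\theta)^5$ and $(1-\theta)^3\ge0.98$, we obtain
$$X'\le X_k+3\theta_kY_k,\qquad(Y')^2\le(1-\theta_k)^2Y_k^2+m\theta_k^2X_k^2.\tag{3.13}$$
By Lemma 2.1(c), $d(z_{k+1},z')\le\iota_k\,d(u_{k+1},z')$. Hence
$$X_{k+1}\le(1+\iota_k)X',\qquad Y_{k+1}\le Y'+\iota_kX'.\tag{3.14}$$

*Solving the recursion.* Let $\psi_l=1$ and $M_l=\max\{X_l,Y_l\}$, and define
$$\psi_{k+1}=(1-\theta_k)\psi_k+\iota_k,\qquad\eta_k=\psi_k+\sqrt{m\theta_k},$$
$$M_{k+1}=(1+\iota_k)(1+3\theta_k\eta_k)M_k.$$
We claim that $X_k\le M_k$ and $Y_k\le\eta_kM_k$ for $l\le k\le n$. This is clear for $k=l$. Suppose that it holds for some $k<n$. By (3.13) and (3.14), both $X'$ and $X_{k+1}$ are at most $M_{k+1}$. The triangle inequality in $\mathbb R^2$ gives
$$Y'\le\Bigl((1-\theta_k)\psi_k+\sqrt{(1-\theta_k)^2m\theta_k+m\theta_k^2}\Bigr)M_k\le\Bigl((1-\theta_k)\psi_k+\sqrt{m\theta_k}\Bigr)M_k.$$
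Since $\theta_k\le\theta_{k+1}$, (3.14) yields $Y_{k+1}\le\eta_{k+1}M_{k+1}$. This proves the claim.

By telescoping and by comparison with an integral,
$$\psi_n+\sum_{k=l}^{n-1}\theta_k\psi_k=1+\sum_{k=l}^{n-1}\iota_k\le2,\qquad\sum_{k=l}^{n-1}\theta_k\sqrt{m\theta_k}\le\sqrt m\int_m^\infty x^{-3/2}\,dx=2.$$
Therefore $M_n\le\exp(13)M_l$ and $\eta_n\le3$. As $\theta_n=1/m$, we conclude that $\max\{e_n,p_n\}\le3m\exp(13)M_l$. Together with (3.10), this proves (3.8). ∎

**Theorem 3.4.** *Suppose that Assumptions 3.1 and 3.2 hold, and consider the sequences generated by Algorithm 3.3.*

(i) *For $q\in\Omega$, the sequence $\{R_k(q)\}_{k\ge k_0}$ is nonincreasing. In particular, $d(t_k,q)\le R_{k_0}(q)$ for $k\ge k_0$. Moreover, $\min_{k\le n}a_k=o(n^{-1/2})$.*

(ii) *If $P$ is a Hadamard manifold, then $\{t_k\}$, $\{v_k\}$ and $\{w_k\}$ converge to the same point $q^*\in\Omega$.*

*Suppose in addition that $\{\theta_k\}$ is given by (3.5).*

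(iii) *If $h$ is monotone on $K$, then, with an absolute constant $C$,*
$$d(v_n,w_n)\le\frac{C}{\mu^{3/2}}\,\frac{R_{n/2}}{n}\qquad\text{for all }n=2^j\ge2k_0.$$
*If also $\tau=0$ and $\rho_1\le\delta/L$, then*
$$\min_{k\le n}d(v_k,w_k)\le\frac{2C}{\mu^{3/2}}\,\frac{d(t_1,\Omega)}n\qquad\text{for all }n\ge2.\tag{3.15}$$

(iv) *If $P$ is a Hadamard manifold and $h$ is monotone on a neighbourhood of $q^*$ in $K$, then $d(v_n,w_n)=o(1/n)$ along $n=2^j$. Consequently, $\min_{k\le n}d(v_k,w_k)=o(1/n)$.*

*Proof.* (i) Let $k\ge k_0$ and $q\in\Omega$. Pseudomonotonicity gives $h(w_k,q)\le0$. By (3.6) and (2.1),
$$d^2(t_{k+1},q)\le(1-7\theta_k)d^2(t_k,q)+7\theta_kd^2(u_k,q)-\mu a_k^2,\tag{3.16}$$
$$d^2(u_{k+1},q)\le(1-\theta_k)d^2(u_k,q)+\theta_kd^2(t_k,q)-\theta_k(1-\theta_k)d^2(t_k,u_k).$$
Thus $R_{k+1}(q)\le R_k(q)$. For $V_k(q)=d^2(t_k,q)+7d^2(u_k,q)$, the same inequalities give
$$V_{k+1}(q)\le V_k(q)-\mu a_k^2-6\theta_kd^2(t_k,u_k).\tag{3.17}$$
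Hence $\sum a_k^2<\infty$, and $\min_{k\le n}a_k^2\le\frac2n\sum_{k>n/2}a_k^2=o(1/n)$.

(ii) By (i), the sequences are bounded and $a_k\to0$. By (3.7), Lemma 3.1 and (A2), every cluster point of $\{w_k\}$, and hence of $\{v_k\}$, lies in $\Omega$.

Suppose first that $\sum\theta_k=\infty$. By (3.17), $\liminf d(t_k,u_k)=0$. So along some subsequence, $t_k$, $u_k$ and $v_k$ tend to one point $q^*\in\Omega$. The eventually nonincreasing sequence $V_k(q^*)$ then tends to $0$. Thus $t_k,u_k,v_k,w_k\to q^*$.

Suppose next that $\sum\theta_k<\infty$. Then $d(t_k,v_k)\to0$, so $\{t_k\}$ has a cluster point $q^*\in\Omega$. By (3.16), the increases of $d^2(t_k,q^*)$ are summable. This sequence therefore converges, and its limit must be $0$.

(iii) Apply Lemma 3.3 with $Q=K$ and $l=n/2+1$. Use $R_l(q)\le R_{n/2}(q)$ and take the infimum over $q\in\Omega$. This gives the first bound with $C=800A$. For (3.15), we have $k_0=1$ and $R_1=d(t_1,\Omega)$. Apply the first bound at the largest power of two not exceeding $n$.

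(iv) Let $Q$ be the intersection of $K$ with a closed ball about $q^*$, of positive radius so small that $h$ is monotone on $Q$. Then $w_k\in Q$ for large $k$. The parameters (3.5) are not summable, so the proof of (ii) gives $R_k(q^*)\to0$. Now apply Lemma 3.3 with $q=q^*$ and $l=n/2+1$. ∎

An error bound turns (iii) into a rate for every iterate. For $x\in K$, let $\operatorname{sl}(x)$ be the infimum of all $s\ge0$ such that $h(x,y)\ge-s\,d(x,y)$ for every $y\in K$.

**Corollary 3.5.** *In Theorem 3.4, let $P$ be a Hadamard manifold, let $h$ be monotone on $K$, and use (3.5). Suppose that, for some $c>0$ and $\nu>1$, we have $d(x,\Omega)\le c\operatorname{sl}(x)^{1/\nu}$ for all $x\in K$ near $q^*$. Then*
$$d(t_k,q^*)=O\bigl(k^{-1/(\nu-1)}\bigr).$$

*Proof.* Let $n=2^j$ be large, and take $z_n$ from Lemma 3.3 with $Q=K$. By (3.9), $z_n\to q^*$. By (2.5) and the triangle inequality, $\operatorname{sl}(z_n)\le d(u_n,z_n)/\sigma_n$, and $\sigma_n=\lambda\rho_nm/7$ is bounded away from zero. Hence (3.8) gives
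$$R_n\le\max\{d(t_n,z_n),d(u_n,z_n)\}+d(z_n,\Omega)=O\bigl((R_{n/2}/n)^{1/\nu}\bigr).$$
The numbers $x_j=2^{j/(\nu-1)}R_{2^j}$ therefore satisfy $x_j\le c'x_{j-1}^{1/\nu}$ for large $j$, so they are bounded. Finally, by Theorem 3.4(i), $R_k$ is nonincreasing and $d(t_k,q^*)\le2R_k$ for $k\ge k_0$. ∎

**Remark 3.1.**

(i) In a Hilbert space, $u_k$ can be eliminated. Within each block of (3.5),
$$v_{k+1}=t_{k+1}+(1-7\theta_{k+1})(t_{k+1}-t_k)+(v_k-t_{k+1}).$$
So (3.1) is an inertial step with a factor close to one and a correction term.

(ii) Writing this step through interpolation is what removes the curvature from the estimates. For an extrapolated point, (2.1) gives only a lower bound on the squared distance to $q$, so the Euclidean identity used in [1, (3.35)] is not available. No estimate from [1] is used above.

(iii) The rate $1/n$ is proved under monotonicity and at the indices $2^j$. Under pseudomonotonicity alone we claim only parts (i) and (ii) of Theorem 3.4. The absolute constants are large and have not been optimized.

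## 4. EXAMPLES

The examples in this section are analytical. The first compares Theorem 3.4 with the method of [1], and the second treats vector fields.

**Example 4.1.** Fix the parameters of [1, Algorithm 3.8], with summable inertia. Let $P=K=\mathbb C=\mathbb R^2$ and
$$h(x,y)=\langle i\omega x,y-x\rangle,\qquad\omega=n^{-1/2}.$$
This bifunction is monotone, it satisfies Assumption 3.1 with $L=1$, and $\Omega=\{0\}$. Starting from $t_0=t_1=1$, the method of [1] reads
$$v_k=t_k+\alpha_k(t_k-t_{k-1}),\qquad w_k=(1-i\rho_k\omega)v_k,$$
$$t_{k+1}=(1-\lambda\rho_k^2\omega^2-i\lambda\rho_k\omega)v_k,$$
where $\alpha_k=\theta_k+\beta_k(1+\theta_k)$ is summable. We have $\min\{\rho_1,\delta\}\le\rho_k\le\bar\rho:=\rho_1+\tau$. All constants below are independent of $n$.

For $n>\bar\rho^2$, the last multiplier has modulus between $1-\bar\rho^2/n$ and $1$. Hence $|t_k|,|v_k|\le\prod_j(1+2\alpha_j)$, and
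$$|t_{k+1}-t_k|\le\alpha_k|t_k-t_{k-1}|+c_1\omega.$$
Since $\alpha_k\to0$, this implies $|t_k-t_{k-1}|\le c_2\omega$. Therefore $|v_k|\ge(1-\bar\rho^2/n)|v_{k-1}|-c_2\alpha_k\omega$, and for $k\le n$,
$$|v_k|\ge(1-\bar\rho^2/n)^n-c_2\omega\sum_j\alpha_j.$$
The right side tends to $\exp(-\bar\rho^2)>0$. As $d(v_k,w_k)=\rho_k\omega|v_k|$, there is $c_3>0$ such that, for all large $n$,
$$\min_{k\le n}d(v_k,w_k)\ge c_3n^{-1/2}.$$
So the method of [1] satisfies no bound of the form (3.15).

**Remark 4.1.** Let $K=P$ be Euclidean and $h(x,y)=\langle F(x),y-x\rangle$, with $F$ monotone and $L$-Lipschitz. For $\rho_k=\delta/L$, (3.15) reads $\min_{k\le n}\|F(v_k)\|=O(L\,d(t_1,\Omega)/n)$. The following lower bound is known ([19]; see [22, Section 3]). For every deterministic method making $n$ evaluations, there is an affine monotone $L$-Lipschitz map $F$, in a sufficiently high dimension and with a zero within distance $R$ of the starting point, for which the output $x$ satisfies $\|F(x)\|\ge cLR/n$. Here $c>0$ is absolute. Thus the order of (3.15) is optimal among dimension-independent bounds.

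**Example 4.2.** Let $P$ be a Hadamard manifold with sectional curvature at least $-\kappa^2$, where $\kappa\ge0$. Let $F$ be a vector field and put $h(x,y)=\langle F(x),\exp_x^{-1}y\rangle$. Assume that $h$ is monotone on $K=P$ and that
$$\|\Gamma_{y,x}F(x)-F(y)\|\le L\,d(x,y),$$
where $\Gamma_{y,x}$ is parallel transport along the geodesic from $x$ to $y$. Assume also that $F(q)=0$ and $d(t_1,q)\le R$. This setting includes unconstrained geodesically convex-concave problems that have a Lipschitz gradient and a saddle point.

Here (A3) may fail, but the subproblems can be replaced by explicit steps. Put
$$\rho=\frac1{2L},\qquad\zeta=1+4\kappa R,\qquad\lambda=1,\qquad\mu=\frac12,\qquad m=400.$$
Keep $u_1=t_1$, (3.1) and (3.5). At iteration $k$, set
$$s_k=\rho\|F(v_k)\|,\qquad H_k=1+5\kappa s_k,\qquad G_k(x)=\rho F(x)-\exp_x^{-1}v_k.$$
Starting from $x=v_k$, repeat
$$x\leftarrow\exp_x\bigl(-G_k(x)/H_k\bigr)\quad\text{until}\quad\|G_k(x)\|\le\frac{s_k}{4\sqrt\zeta}.\tag{4.1}$$
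Call the resulting point $w_k$, and put $t_{k+1}=\exp_{w_k}(-G_k(w_k))$.

The last step is the corrected extragradient step of [24]. Inexact implicit steps were used to reduce geometric constants in [20], and contraction of the norm of a field under forward steps was studied in [6].

**Theorem 4.1.** *In the setting of Example 4.2, there is an absolute constant $C'$ such that*
$$\|F(v_n)\|\le\frac{C'LR}{n}\qquad\text{for all }n=2^j\ge2.$$
*The first $n$ iterations use at most $4(n+40\kappa R\sqrt n)\log(4\sqrt\zeta)$ evaluations of $F$. Hence $\|F(v_n)\|\le\varepsilon$ is reached after*
$$O\bigl((1+LR/\varepsilon+\kappa^2R^2)\log(2+\kappa R)\bigr)$$
*evaluations.*

*Proof.* We use three comparison facts. First, the Hessian of $\frac12d^2(v,\cdot)$ at $x$ has eigenvalues in $[1,1+\kappa d(v,x)]$. Second and third, for $\xi\in T_wP$,
$$\|\xi\|^2\le d^2(\exp_w\xi,y)-d^2(w,y)+2\langle\xi,\exp_w^{-1}y\rangle\le(1+\kappa d(w,y))\|\xi\|^2.\tag{4.2}$$
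The first two are the Hessian comparison theorem and the cosine inequality. The third follows from [23, Lemma 5] and $r\coth r\le1+r$; see also [15] for the comparison theorems.

*The inner loop.* Omit the index $k$. Initially $\|G(x)\|=s$. Whenever $\|G(x)\|\le s$,
$$d(x,v)\le\|G(x)\|+\rho\|F(x)\|\le2s+\tfrac12d(x,v),$$
so $d(x,v)\le4s$. The geodesic from $x$ to the next point $x^+$ of (4.1) therefore stays within distance $5s$ of $v$. In a parallel frame along it, the average $B$ of the Hessian of $\frac12d^2(v,\cdot)$ is symmetric and satisfies $I\le B\le HI$. Hence
$$\|G(x^+)\|\le\|(I-B/H)G(x)\|+\frac{\rho L}{H}\|G(x)\|\le\Bigl(1-\frac1{2H}\Bigr)\|G(x)\|.$$
So (4.1) uses at most $1+\lceil2H\log(4\sqrt\zeta)\rceil\le4H\log(4\sqrt\zeta)$ evaluations. At its end, $a=d(v,w)$ satisfies
$$a\ge\rho\|F(w)\|-\|G(w)\|\ge s-\frac a2-\frac s4.$$
Thus
$$s/2\le a\le4s,\qquad\zeta\|G(w)\|^2\le a^2/4.\tag{4.3}$$

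*The basic inequality.* Suppose that $R_k(q)\le R$, which is true for $k=1$. Then $s_k\le R/2$ and $a_k\le2R$. For $d(y,q)\le R$ we therefore have $d(w_k,y)\le4R$. Apply the upper bound in (4.2) with $\xi=-G_k(w_k)$, and the lower bound with $\xi=\exp_{w_k}^{-1}v_k$. This gives
$$d^2(t_{k+1},y)\le d^2(v_k,y)-a_k^2+\zeta\|G_k(w_k)\|^2+2\rho h(w_k,y).$$
By (4.3), inequality (3.6) holds with $\mu=1/2$ for all such $y$. Taking $y=q$ and arguing as in Theorem 3.4(i), we obtain by induction
$$R_k(q)\le R\quad\text{for all }k,\qquad\sum_ka_k^2\le2V_1(q)\le16R^2.$$

*The resolvent.* Let $u\in P$ and $\sigma>0$. On a sphere about $q$ of radius greater than $d(u,q)$, monotonicity and the lower bound in (4.2) give
$$\langle\sigma F(x)-\exp_x^{-1}u,\,-\exp_x^{-1}q\rangle\ge\tfrac12\bigl(d^2(x,u)+d^2(x,q)-d^2(u,q)\bigr)>0.$$
A continuous field on a ball that points outward on the boundary has a zero. So there is $z$ with $\exp_z^{-1}u=\sigma F(z)$, and (4.2) shows that $z$ satisfies (2.5). Uniqueness and property (a) of Lemma 2.1 follow as before. Property (b) holds because $\exp_z^{-1}[u,z]_\theta=(1-\theta)\exp_z^{-1}u$, and (c) follows from (a) and (b).

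*Conclusion.* Besides monotonicity and these properties, the proof of Lemma 3.3 uses (3.6) only at $y=z_k$. By (3.9), $d(z_k,q)\le R$. The lemma therefore applies with $k_0=1$, $\iota_k=0$ and $l=n/2+1$. It gives $a_n=O(R/n)$ with an absolute constant, and (4.3) gives $\|F(v_n)\|=2Ls_n\le4La_n$.

Finally, $\sum_ks_k^2\le64R^2$, so $\sum_{k\le n}H_k\le n+40\kappa R\sqrt n$. This proves the evaluation count. The last assertion follows from $2\kappa R\sqrt n\le n+\kappa^2R^2$. ∎

## 5. CONCLUSIONS

Replacing the extrapolation in [1] by two coupled interpolations preserves convergence for pseudomonotone Lipschitz-type problems and removes the summability condition on the inertia. For monotone problems, the parameters (3.5) give the residual $o(1/n)$ along $n=2^j$ on every Hadamard manifold. With a small enough constant step size they give the optimal worst-case order $1/n$, with the same constant in all Hadamard spaces. The same estimate yields an explicit $O(1/\varepsilon)$ method for Lipschitz monotone vector fields under a lower curvature bound. We do not know whether the residual bound can be made to hold at every iteration, or whether the logarithmic curvature factor in Theorem 4.1 is necessary.

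## REFERENCES

[1] Abass, H. A.; Adamu, A.; Aphane, M. A two-step inertial algorithm for solving equilibrium problems on Hadamard manifolds.

[2] Allen-Zhu, Z. How to make the gradients small stochastically: even faster convex and nonconvex SGD. *NeurIPS* (2018).

[3] Bačák, M. *Convex Analysis and Optimization in Hadamard Spaces*. De Gruyter (2014).

[4] Blum, E.; Oettli, W. From optimization and variational inequalities to equilibrium problems. *Math. Stud.* 63 (1994), 123–145.

[5] Boţ, R. I.; Csetnek, E. R.; Nguyen, D.-K. Fast optimistic gradient descent ascent (OGDA) method in continuous and discrete time. *Found. Comput. Math.* 25 (2025).

[6] Cai, Y.; Jordan, M. I.; Lin, T.; Oikonomou, A.; Vlatakis-Gkaragkounis, E.-V. Curvature-independent last-iterate convergence for games on Riemannian manifolds. Preprint (2023).

[7] Censor, Y.; Gibali, A.; Reich, S. The subgradient extragradient method for solving variational inequalities in Hilbert space. *J. Optim. Theory Appl.* 148 (2011), 318–335.

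[8] Chen, L.; Luo, L. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. *J. Mach. Learn. Res.* 25 (2024).

[9] Colao, V.; López, G.; Marino, G.; Martín-Márquez, V. Equilibrium problems in Hadamard manifolds. *J. Math. Anal. Appl.* 388 (2012), 61–77.

[10] Cruz Neto, J. X.; Santos, P. S. M.; Soares, P. A. An extragradient method for equilibrium problems on Hadamard manifolds. *Optim. Lett.* 10 (2016), 1327–1336.

[11] Després, L. M.; Pischke, N. A relaxed-inertial proximal point algorithm for strongly quasiconvex equilibrium problems on Hadamard manifolds. arXiv:2607.19164.

[12] Diakonikolas, J. Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. *COLT* (2020).

[13] Fan, J.; Tan, B.; Li, S. An explicit extragradient algorithm for equilibrium problems on Hadamard manifolds. arXiv:2005.10444.

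[14] Foglia, K. R.; Colao, V. On the rate of asymptotic regularity of iterative methods for nonexpansive mappings in CAT(0) spaces and hyperbolic optimization. arXiv:2510.25363.

[15] Cheeger, J.; Ebin, D. G. *Comparison Theorems in Riemannian Geometry*. North-Holland (1975).

[16] Hu, Z.; Wang, G.; Wang, X.; Wibisono, A.; Abernethy, J.; Tao, M. Extragradient type methods for Riemannian variational inequality problems. *AISTATS* (2024).

[17] Korpelevich, G. M. The extragradient method for finding saddle points and other problems. *Ekon. Mat. Metody* 12 (1976), 747–756.

[18] Lan, G.; Ouyang, Y.; Zhang, Z. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. Preprint (2023).

[19] Nemirovsky, A. S. Information-based complexity of linear operator equations. *J. Complexity* 8 (1992), 153–175.

[20] Roux, C.; Martínez-Rubio, D.; Pokutta, S. Implicit Riemannian optimism with applications to min-max problems. *ICML* (2025).

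[21] Yoon, T.; Kim, J.; Suh, J. J.; Ryu, E. K. Optimal acceleration for minimax and fixed-point problems is not unique. *ICML* (2024).

[22] Yoon, T.; Ryu, E. K. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. *ICML* (2021).

[23] Zhang, H.; Sra, S. First-order methods for geodesically convex optimization. *COLT* (2016).

[24] Zhang, P.; Zhang, J.; Sra, S. Sion's minimax theorem in geodesic metric spaces and a Riemannian extragradient algorithm. *SIAM J. Optim.* 33 (2023).
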